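# A Short Proof that Blum's "Local Minima" Are Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sprinkhuizen-Kuyper and Boers showed that the line of stationary points which Blum found for the XOR network with two hidden units and five independent weights consists of saddle points. Their proof has two cases and uses derivatives up to order four. We give a proof with one case and no Taylor expansion. The weights are moved so that the output for two of the four patterns stays exactly the same. The output for the other two is then governed by a second difference of the sigmoid, whose sign follows from convexity.*

## Introduction

Blum [1] studied the XOR network with two sigmoidal hidden units and symmetric weights, and reported a line of local minima with positive error. Sprinkhuizen-Kuyper and Boers [4] found the flaw in his argument and proved that every point of this line is a saddle point. The purpose of this note is to prove their theorem in a few lines.

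Two other studies are close to ours. Hamey [2] ruled out local minima of the XOR error surface by considering trajectories along which a training algorithm could escape. A result for the network with nine free weights does not by itself settle Blum's case, since an escape route may break the symmetry of the weights. Mizutani and Dreyfus [3] look for negative eigenvalues of the Hessian at perturbed singular points; as we recall, Blum's line is among their examples. We did not have the full texts of [2] and [3] at hand, so our detailed comparison is with [4].

The idea of following an explicit trajectory is Hamey's. The idea of moving the two input weights in opposite directions, while the output threshold compensates for the hidden threshold, appears to first order in [4]. We add two things. The compensation is made exact, and the hidden threshold is tied to the input weights so that convexity decides the sign of the change. No result from these papers is used in the proof.

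## What made the earlier proof long?

The proof in [4] searches for a nonzero term in the Taylor series of the error. If the weight to the output unit is nonzero, it computes the quadratic part, finds the directions in which this part vanishes, and then computes a third derivative. If that weight is zero, it needs a fourth derivative and a theorem from a separate report.

Both computations detect one fact: the sigmoid is convex to the left of the origin and concave to the right. Using this fact directly removes the higher derivatives and the division into cases.

## The proof by a second difference

We keep the notation of [1, 4]. Let $\sigma(x)=1/(1+e^{-x})$. This function is strictly increasing. Since $\sigma''=\sigma'(1-2\sigma)$, it is strictly convex on $(-\infty,0]$ and strictly concave on $[0,\infty)$.

The network has weights $w,w_1,w_2,L,L_1$. For inputs $x_1,x_2\in\{0,1\}$ its output is $\sigma(A_{x_1x_2})$, where

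$$A_{x_1x_2}=-L+w\,\sigma(-L_1+w_1x_1+w_2x_2)+w\,\sigma(-L_1+w_2x_1+w_1x_2).$$

The target is $t_1$ for the patterns 00 and 11, and $t_2$ for the patterns 01 and 10. Because $A_{01}=A_{10}$, the error is

$$E=\tfrac12\big(\sigma(A_{00})-t_1\big)^2+\big(\sigma(A_{01})-t_2\big)^2+\tfrac12\big(\sigma(A_{11})-t_1\big)^2 .$$

A *saddle point* is a stationary point such that each of its neighbourhoods contains points with strictly lower error and points with strictly higher error.

**Theorem.** *Let $t_1\neq t_2$. Every point with $L_1=w_1=w_2=0$ and $\sigma(w-L)=(t_1+t_2)/2$ is a saddle point of $E$.*

Fix such a point $P$, and let $w_0$ and $L_0$ be its values of $w$ and $L$. Put $c=w_0-L_0$ and $m=\sigma(c)=(t_1+t_2)/2$. At $P$ every $A_{x_1x_2}$ equals $c$, so every output equals $m$.

### The point is stationary

This is Blum's observation, and we include it for completeness. Since $m-t_2=-(m-t_1)$, at $P$ we have

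$$\nabla E=(m-t_1)\,\sigma'(c)\,\nabla(A_{00}-2A_{01}+A_{11}).$$

The function $A_{00}-2A_{01}+A_{11}$ vanishes whenever $w_1=0$ or $w_2=0$. It therefore vanishes on each of the five coordinate lines through $P$, and so $\nabla E=0$ at $P$.

### Nearby points with lower and higher error

For real $w$ and $s$, choose the other four weights as

$$w_1=s,\qquad w_2=L_1=-s,\qquad L=2w\,\sigma(s)-c. \tag{1}$$

These weights depend continuously on $(w,s)$, and $(w,s)=(w_0,0)$ gives $P$. Substitution yields table 1, in which

$$D(s)=\sigma(0)-2\sigma(s)+\sigma(2s).$$

**Table 1: The network with the weights (1)**

| Patterns | Inputs of the two hidden units | Network output | Target |
|---|---|---|---|
| 00, 11 | $s$ and $s$ | $m$ | $t_1$ |
| 01, 10 | $0$ and $2s$ | $\sigma(c+wD(s))$ | $t_2$ |

Hence, exactly,

$$E=(m-t_1)^2+\big(\sigma(c+wD(s))-t_2\big)^2. \tag{2}$$

The point $s$ is the midpoint of $0$ and $2s$. So $D(s)>0$ for $s<0$ by strict convexity, and $D(s)<0$ for $s>0$ by strict concavity.

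Take any $w\neq0$, as close to $w_0$ as desired. As $s$ passes through $0$, the output $\sigma(c+wD(s))$ passes continuously from one side of $m$ to the other. Since $t_2\ne m$, for all small $s$ of one sign this output is strictly closer to $t_2$ than $m$ is, and for all small $s$ of the other sign it is strictly further away. By (2), the error is lower than $E(P)$ in the first case and higher in the second. Such points lie arbitrarily close to $P$, so $P$ is a saddle point. ∎

## Descending all the way to zero error

The proof is now complete, but the same construction gives a little more.

**Proposition.** *If moreover $0<t_1,t_2<1$, there is a continuous path of finite, symmetric weights from $P$ to a point with $E=0$, along which $E$ strictly decreases.*

*Proof.* Let $a_i=\sigma^{-1}(t_i)$. The function $\sigma'$ is even and strictly decreasing on $[0,\infty)$, so $D'(s)=2(\sigma'(2s)-\sigma'(s))<0$ for $s\neq0$. Thus $D$ is strictly decreasing, with $D(0)=0$.

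For $\tau\ge0$ put $w=w_0\pm\tau$, with the sign chosen so that $|w|=|w_0|+\tau$. Then put $s=\pm\tau$, with the sign chosen so that

$$\lambda=\frac{wD(s)}{a_2-a_1}$$

is positive for $\tau>0$. As a function of $\tau$, $\lambda$ is continuous and increases strictly from $0$ to infinity. Use the weights (1), but subtract $\lambda(a_1-c)$ from $L$. Then

$$A_{00}=A_{11}=c+\lambda(a_1-c),\qquad A_{01}=A_{00}+wD(s)=c+\lambda(a_2-c).$$

The path starts at $P$. While $\lambda$ runs from $0$ to $1$, each output moves strictly monotonically from $m$ to its target. ∎

## Conclusion

For distinct targets $t_1$ and $t_2$, every point of Blum's line $L_1=w_1=w_2=0$, $\sigma(w-L)=(t_1+t_2)/2$, is a saddle point, whether or not $w=0$. This follows from the substitution (1) and the sign of one second difference. If both targets lie in $(0,1)$, each of these points is also joined to an exact solution of the XOR problem by a path of strictly decreasing error.
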